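\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bg}{\bar\gamma}

\title{Sharp Rates and Nonconvergence of the BFGS Method\\ for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider BFGS with an Armijo-Wolfe line search on smooth convex functions. Ding, Jin, Yang, and Zhou proved an $\mathcal O(k^{-1/2})$ bound on the best gradient norm and, under a condition on the initial sublevel set, an $\mathcal O(k^{-1})$ bound on the function gap. We replace the exponential initialization factor in their theorem by a dimension-free rational one, sharpen the line-search constant, and improve the best-gradient rate to $\mathcal O(k^{-1})$ under the same condition. All three rates are attained already in dimension two, with exact line search. We then show that the sublevel-set condition cannot be dropped. There is a convex $C^\infty$ function on $\R^2$, with a Lipschitz gradient and a minimizer, on which the function values of BFGS with exact line search converge to a limit strictly above the minimum. Even for coercive functions, no rate holds in terms of the initial distance to the minimizer.
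\par\medskip\noindent\textbf{Keywords:} BFGS; Smooth convex optimization; Iteration complexity; Lower bounds; Unbounded sublevel sets.
\par\smallskip\noindent\textbf{Mathematics Subject Classification (2020):} 90C25, 90C53, 90C60.
\end{abstract}

\section{Introduction}

Powell~\cite{powell76} proved that BFGS with an Armijo-Wolfe line search minimizes every twice continuously differentiable convex function with a bounded initial sublevel set. Explicit global rates were later obtained under strong convexity; see, e.g.,~\cite{jin24,jin25}. Ding, Jin, Yang, and Zhou~\cite[Theorem~3.1]{ding} recently treated convex, $L$-smooth functions $f:\R^d\to\R$ with finite infimum $f^\star$. Writing $\Delta_k:=f(x_k)-f^\star$ and $G_k:=\min_{0\le i<k}\|\nabla f(x_i)\|$, their bounds are
\begin{equation}\label{eq:old}
 G_k^2\le\frac{Le^{\Psi_0/k}\Delta_0}{\gamma k},
 \qquad
 \Delta_k\le\left[\frac1{\Delta_0}+\frac{\gamma k}{Le^{\Psi_0/k}W_0^2}\right]^{-1},
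 \qquad
 W_0:=\sup_{f^\star<f(x)\le f(x_0)}\frac{f(x)-f^\star}{\|\nabla f(x)\|}.
\end{equation}
Here $\gamma=c_1(1-c_2)$ comes from the line search, and $\Psi_0$ is the trace-log-determinant potential of the initial matrix $B_0$. If the solution set $X^\star$ is nonempty, convexity gives $W_0\le R_0:=\sup_{f(x)\le f(x_0)}\dist(x,X^\star)$. The first bound is matched in~\cite{ding} by a quadratic whose dimension grows with $k$.

Gradient descent with step $1/L$ needs no hypothesis like $W_0<\infty$, since it satisfies $\Delta_k=\mathcal O(L\dist(x_0,X^\star)^2/k)$. It is natural to ask whether the same is true of BFGS. Tyurin et al.~\cite[Table~17]{tyurin} report a distance-only bound for objectives $h(Ax)$ under a growth condition, and they point out that the initial distance does not control $W_0$.

This paper strengthens \eqref{eq:old} and answers that question for general smooth convex functions.
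Theorem~\ref{thm:main} replaces $Le^{\Psi_0/k}$, which can be exponential in $d/k$, by a quantity that is never larger and has a dimension-free bound. It also enlarges $\gamma$ to its optimal order and gives $G_k=\mathcal O(k^{-1})$ when $W_0<\infty$.
Theorem~\ref{thm:lower} shows that all three rates are sharp for $d=2$.
Theorem~\ref{thm:fail} shows that without $W_0<\infty$ the function values need not converge to $f^\star$ at all, even when $f$ has a minimizer. In particular, the boundedness assumption cannot be deleted from Powell's theorem.

The earlier examples known to us in which BFGS fails to minimize use objectives that are nonconvex~\cite{powell84,dai,mascarenhas,diao} or nonsmooth~\cite{xie}. Bolte and Pauwels~\cite{bolte} construct smooth convex planar counterexamples for other methods; in their example for steepest descent, the iterates fail to converge but the values tend to the minimum. We borrow from~\cite{powell84,dai,diao} the observation that exact steps in the plane determine the next search direction. Our new ingredient is a trajectory with this property that escapes to infinity and is compatible with convexity. The upper bounds refine the trace and determinant arguments of~\cite{powell76,byrd,ding}.

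\section{Algorithm setup and key lemmas}

Let $f:\R^d\to\R$ be convex, $L$-smooth, and bounded below. Fix $0<c_1<c_2<1$ with $c_1<1/2$, a point $x_0$, and a matrix $B_0\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. While $g_k:=\nabla f(x_k)\ne0$, BFGS sets
\[
 p_k=-B_k^{-1}g_k,\qquad s_k=\alpha_kp_k,\qquad x_{k+1}=x_k+s_k,\qquad
 B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k},
\]
where $y_k:=g_{k+1}-g_k$. With $\delta_k:=-g_k^\top s_k$, the step size $\alpha_k>0$ must satisfy
\begin{equation}\label{eq:AW}
 f(x_{k+1})\le f(x_k)-c_1\delta_k
 \qquad\text{and}\qquad
 g_{k+1}^\top s_k\ge-c_2\delta_k .
\end{equation}
A \emph{strong Wolfe} step also satisfies $g_{k+1}^\top s_k\le c_2\delta_k$. We use the standard facts (see~\cite[Chapter~6]{nw} and~\cite[Theorem~2.1.5]{nesterov}) that $B_k\succ0$, $\delta_k>0$, $y_k^\top s_k>0$, and
\begin{equation}\label{eq:std}
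 B_{k+1}s_k=y_k,\qquad
 \frac{\det B_{k+1}}{\det B_k}=\frac{y_k^\top s_k}{s_k^\top B_ks_k},\qquad
 \|y_k\|^2\le Ly_k^\top s_k .
\end{equation}

The ratio $r_k$ in the next lemma is, up to normalization, the one used in~\cite{jin25,ding}.

\begin{lemma}[One-step estimate]\label{lem:step}
Let $\bg:=\min\{c_1(1-c_1),\,c_2(1-c_2)\}$ and $r_k:=\delta_k^2/(\|g_k\|^2y_k^\top s_k)$. Then $\bg>\gamma$ and
\begin{equation}\label{eq:descent}
 \Delta_k-\Delta_{k+1}\ge\bg\, r_k\|g_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\bg>\gamma$ follows from $c_1<c_2$. Put $\tau:=y_k^\top s_k/\delta_k\ge1-c_2$, so that $\delta_k=\tau r_k\|g_k\|^2$. Convexity gives $\Delta_k-\Delta_{k+1}\ge-g_{k+1}^\top s_k=(1-\tau)\delta_k$. Together with \eqref{eq:AW},
\[
 \Delta_k-\Delta_{k+1}\ge\tau\max\{c_1,1-\tau\}\,r_k\|g_k\|^2 .
\]
If $\tau\ge1-c_1$, then $c_1\tau\ge\bg$. If $1-c_2\le\tau\le1-c_1$, then $\tau(1-\tau)\ge\bg$ by concavity.
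\end{proof}

Let $\Psi(B):=\tr(B/L)-d-\log\det(B/L)\ge0$ be the potential of Byrd and Nocedal~\cite{byrd}, and let $\Psi_0:=\Psi(B_0)$. For $k\ge1$ and $n:=\min\{k,d\}$, define
\begin{equation}\label{eq:Lk}
 L_k:=\min\left\{Le^{\Psi_0/k},\
 \Bigl(L+\frac{\lambda_1+\dots+\lambda_n}{k}\Bigr)\Bigl(1+\frac{kL}{n\lambda_d}\Bigr)^{n/k}\right\}
 \le(L+\lambda_1)\Bigl(1+\frac L{\lambda_d}\Bigr).
\end{equation}
The last step is Bernoulli's inequality.

\begin{lemma}[Dimension-free product bound]\label{lem:product}
If BFGS performs $k\ge1$ steps, then $\prod_{i<k}r_i\ge L_k^{-k}$.
\end{lemma}

\begin{proof}
Let $b_i:=\|B_is_i\|^2/(s_i^\top B_is_i)$. Since $B_is_i=-\alpha_ig_i$, equation \eqref{eq:std} gives $1/r_i=b_i\det B_{i+1}/\det B_i$. Hence
\begin{equation}\label{eq:identity}
 \prod_{i<k}\frac1{r_i}=\frac{\det B_k}{\det B_0}\prod_{i<k}b_i .
\end{equation}
Summing the updates, we can write
\begin{equation}\label{eq:PN}
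 0\prec B_k=B_0+P-N,\qquad
 P:=\sum_{i<k}\frac{y_iy_i^\top}{y_i^\top s_i},\qquad
 N:=\sum_{i<k}b_i\frac{g_ig_i^\top}{\|g_i\|^2}.
\end{equation}
Both $P$ and $N$ are positive semidefinite of rank at most $n$, with $\tr P\le kL$ and $\tr N=\sum_{i<k}b_i$.

The first entry of \eqref{eq:Lk} is the bound of~\cite[Lemma~2.3]{ding}. Indeed, $b_i\le Le^{b_i/L-1}$ yields $\prod_{i<k}b_i\le L^ke^{(\tr B_0-\tr B_k)/L}$, so \eqref{eq:identity} is at most $L^ke^{\Psi_0-\Psi(B_k)}\le L^ke^{\Psi_0}$.

For the second entry, let $\Pi$ be the orthogonal projector onto the range of $N$. Then
\[
 \sum_{i<k}b_i=\tr(\Pi N\Pi)\le\tr(\Pi B_0\Pi)+\tr P\le\lambda_1+\dots+\lambda_n+kL .
\]
The matrix $B_0^{-1/2}PB_0^{-1/2}$ has rank at most $n$ and trace at most $kL/\lambda_d$. By AM-GM,
\begin{equation}\label{eq:det}
 \frac{\det B_k}{\det B_0}\le\det\bigl(I+B_0^{-1/2}PB_0^{-1/2}\bigr)
 \le\Bigl(1+\frac{kL}{n\lambda_d}\Bigr)^n\le\Bigl(1+\frac L{\lambda_d}\Bigr)^k .
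\end{equation}
Applying AM-GM to the $b_i$ in \eqref{eq:identity} finishes the proof.
\end{proof}

\section{Improved best-gradient and function-gap complexity}

The two lemmas combine into the following upper bounds.

\begin{theorem}\label{thm:main}
Let $f$ be convex, $L$-smooth, and bounded below, and suppose that BFGS performs $k\ge1$ steps satisfying \eqref{eq:AW}. Then
\begin{equation}\label{eq:grad}
 G_k^2\le\frac{L_k\Delta_0}{\bg k}.
\end{equation}
If $W_0<\infty$, then also
\begin{equation}\label{eq:gap}
 \Delta_k\le\left[\frac1{\Delta_0}+\frac{\bg k}{L_kW_0^2}\right]^{-1}
 \qquad\text{and}\qquad
 G_k\le\frac{2L_kW_0}{\bg k}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\chi$ be positive and nondecreasing on $(0,\infty)$, with $\|g_i\|\ge\chi(\Delta_i)$ for all $i<k$. Lemmas~\ref{lem:step} and~\ref{lem:product} and AM-GM give
\begin{equation}\label{eq:master}
 \int_{\Delta_k}^{\Delta_0}\frac{dt}{\chi(t)^2}
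 \ge\sum_{i<k}\frac{\Delta_i-\Delta_{i+1}}{\|g_i\|^2}
 \ge\bg\sum_{i<k}r_i\ge\frac{\bg k}{L_k}.
\end{equation}
The choice $\chi\equiv G_k$ proves \eqref{eq:grad}. The choice $\chi(t)=t/W_0$ proves the bound on $\Delta_k$, which is trivial if $\Delta_k=0$. For $\chi(t)=\max\{G_k,t/W_0\}$, the integral over $(0,\infty)$ equals $2W_0/G_k$, and the last bound follows.
\end{proof}

Since $L_k\le Le^{\Psi_0/k}$ and $\bg>\gamma$, Theorem~\ref{thm:main} implies \eqref{eq:old}. For $B_0=2LI$, for instance, it replaces $L(e/2)^{d/k}$ by at most $9L/2$.

\begin{remark}
The constant $\bg$ in \eqref{eq:grad} is optimal up to an absolute factor. Take $f(x)=Lx^2/2$ and $B_0=L$. The steps $x_{i+1}=\nu x_i$ satisfy \eqref{eq:AW} for $2c_1-1\le\nu\le c_2$, and one of the two endpoints has $1-\nu^2\le4\bg$. For this $\nu$ and $k=\lfloor1/(4\bg)\rfloor$, we get $G_k^2=2L\Delta_0\nu^{2(k-1)}\ge2L\Delta_0/e\ge L\Delta_0/(4e\bg k)$.
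\end{remark}

With strong Wolfe steps, the coefficient of $1/k$ grows only sublinearly in $\lambda_1$, uniformly in the dimension.

\begin{proposition}[Strong Wolfe steps]\label{prop:strong}
In Theorem~\ref{thm:main}, suppose that all steps are strong Wolfe steps, and put $A:=1+L/\lambda_d$. Then
\[
 G_k^2\le\frac{\Delta_0}{\bg k}\max\left\{3A\Bigl(L+\frac{\lambda_1}k\Bigr),\ 4(A\lambda_1)^{2/3}L^{1/3}\right\}.
\]
\end{proposition}

\begin{proof}
Let $X:=\bg kG_k^2/\Delta_0$. We have $\|y_i\|^2\le2L\delta_i\le2L(\Delta_i-\Delta_{i+1})/\bg$, so Cauchy--Schwarz gives $\sum_{i<k}\|y_i\|\le kG_k\sqrt{2L/X}$. Scan $g_0,\dots,g_{k-1}$, selecting $g_0$ and then each gradient that is farther than $G_k/2$ from the last selected one. At most $1+2k\sqrt{2L/X}$ gradients are selected. The orthogonal projector $\Pi$ onto their span satisfies $\|\Pi g_i\|^2\ge\frac34\|g_i\|^2$ for all $i<k$. By \eqref{eq:PN},
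\[
 \tfrac34\sum_{i<k}b_i\le\tr(\Pi N\Pi)\le\lambda_1\bigl(1+2k\sqrt{2L/X}\bigr)+kL .
\]
Summing \eqref{eq:descent} and using AM-GM, \eqref{eq:identity}, and \eqref{eq:det}, we obtain
\[
 X\le\prod_{i<k}r_i^{-1/k}\le\frac Ak\sum_{i<k}b_i
 \le\frac43A\Bigl(L+\frac{\lambda_1}k\Bigr)+4A\lambda_1\sqrt{L/X}.
\]
One of the two terms on the right is at least $X/2$, which gives the claim.
\end{proof}

\section{Matching lower bounds in the plane}\label{sec:lower}

We say that BFGS \emph{takes regular exact steps} if each new iterate is the unique minimizer of $f$ on the search line and $f(x_{k+1})=f(x_k)-\delta_k/2$. These are strong Wolfe steps for all admissible $c_1,c_2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every integer $K\ge1$ and all $L,\Delta,\beta>0$, there is a convex, $L$-smooth $f\in C^\infty(\R^2)$ for which BFGS, started with $x_0=0$ and $B_0=\beta I$, takes $K$ regular exact steps, $\Delta_0=\Delta$, $W_0\le R_0<\infty$, and
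\begin{equation}\label{eq:lower}
 G_K^2\ge c\,\frac{L\Delta_0}K,\qquad
 \Delta_K\ge c\,\frac{LR_0^2}K,\qquad
 G_K\ge c\,\frac{LR_0}K .
\end{equation}
\end{theorem}

We first prescribe points, gradients, and values, and then interpolate them. The construction has two parameters, $q\in\{1/2,1\}$ and $0<\varepsilon\le1/100$. This section needs $q=1$, and Section~\ref{sec:fail} needs $q=1/2$.

Call $\{4m,\dots,4m+3\}$ \emph{block $m$}, and write $m(k):=\lfloor k/4\rfloor$. With $t_m:=2^{-m}$ and $\varepsilon_m:=\varepsilon q^m$, define the slopes
\begin{equation}\label{eq:theta}
 (\theta_{4m},\theta_{4m+1},\theta_{4m+2},\theta_{4m+3})
 :=t_m\,(1,\ 1-\varepsilon_m,\ 1+\varepsilon_m,\ 1-\varepsilon_m-\zeta_m),
\end{equation}
where $\zeta_m\in(0,\varepsilon_m]$ is chosen below. All slopes in block $m$ lie in $[0.98t_m,1.01t_m]$. Define the magnitudes
\begin{equation}\label{eq:rho}
 \rho_0:=1,\qquad \rho_{k+1}:=\rho_k\,\frac{\theta_{k+2}-\theta_k}{\theta_{k+2}-\theta_{k+1}} .
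\end{equation}
For $k$ in block $m$, the four ratios $\rho_{k+1}/\rho_k$ are
\[
 \frac12,\qquad
 \frac{\zeta_m}{2\varepsilon_m+\zeta_m},\qquad
 \frac{1+2\varepsilon_m}{1-2\varepsilon_m-2\zeta_m},\qquad
 \frac{1+\varepsilon_{m+1}-2\varepsilon_m-2\zeta_m}{\varepsilon_{m+1}} .
\]
The third lies in $[1,1.07]$ and the fourth in $[0.96/\varepsilon_{m+1},1/\varepsilon_{m+1}]$. The product of all four is continuous in $\zeta_m$, vanishes at $\zeta_m=0$, and is at least $16$ at $\zeta_m=\varepsilon_m$. Choose $\zeta_m$ so that this product equals $q$. Then
\begin{equation}\label{eq:rhobounds}
 \rho_{4m}=q^m,\qquad \rho_{4m+1}=\tfrac12q^m,\qquad
 0.9\,\varepsilon q^{2m+2}\le\rho_{4m+2}\le\rho_{4m+3}\le1.1\,\varepsilon q^{2m+2}.
\end{equation}
Finally, set $(\delta_{4m},\dots,\delta_{4m+3}):=q^m(1,1,1,4)$ and
\[
 g_k:=\rho_k(-\theta_k,1)^\top,\qquad
 s_k:=\ell_k(1,\theta_{k+1})^\top,\qquad
 \ell_k:=\frac{\delta_k}{\rho_k(\theta_k-\theta_{k+1})} .
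\]
Let $x_0:=0$, $f_0:=0$, $x_{k+1}:=x_k+s_k$, and $f_{k+1}:=f_k-\delta_k/2$. All inner products between gradients and steps are given by
\begin{equation}\label{eq:h}
 h_{i,k}:=-\frac{g_i^\top s_k}{\delta_k}=\frac{\rho_i}{\rho_k}\cdot\frac{\theta_i-\theta_{k+1}}{\theta_k-\theta_{k+1}} .
\end{equation}
In particular $h_{k,k}=1$ and $h_{k+1,k}=0$, while $h_{k,k+1}=1$ by \eqref{eq:rho}. Thus
\begin{equation}\label{eq:conj}
 g_k^\top s_k=-\delta_k,\qquad g_{k+1}^\top s_k=0,\qquad (g_{k+1}-g_k)^\top s_{k+1}=0 .
\end{equation}
We have $\ell_k>0$ unless $k\equiv1\pmod4$, and
\begin{equation}\label{eq:drop}
 \ell_{4m}=-\ell_{4m+1}=\frac1{\varepsilon_mt_m},\qquad s_{4m}+s_{4m+1}=(0,-2)^\top .
\end{equation}
So each block begins with a step forward and a step back, which shrink the gradient and hardly change the position. A long, almost level step follows, and the fourth step turns the gradient to the next slope.

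\begin{lemma}[Convexity of the data]\label{lem:data}
Let $D_{ij}:=f_j-f_i-g_i^\top(x_j-x_i)$.
\begin{enumerate}
\item[(i)] For all $i\ne j$, $D_{ij}\ge\frac14q^{\min\{m(i),m(j)\}}$.
\item[(ii)] If $q=1/2$, then $\inf_{j\ne i}D_{ij}/(1+\|x_j-x_i\|)>0$ for each $i$.
\item[(iii)] If $q=1/2$ and $z:=(0,-\varepsilon^{-2})^\top$, then $-7<f_i\le0$ and $g_i^\top(x_i-z)\ge\frac1{35\varepsilon}-4$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i) for $i<j$.} Let $m:=m(i)$. We have
\begin{equation}\label{eq:past}
 D_{ij}=\sum_{k=i}^{j-1}\delta_k\bigl(h_{i,k}-\tfrac12\bigr).
\end{equation}
Call $k$ exceptional if $k\in\{4n,4n+1\}$ for some $n>m$. We claim that $h_{i,k}\ge1$ for all other $k\ge i$. This is known for $k\le i+1$. The remaining pairs $(i,k)$ inside block $m$ are $(4m,4m+2)$, $(4m,4m+3)$, and $(4m+1,4m+3)$. For these, the first factor in \eqref{eq:h} is at least $45$ and the second is at least $1/2$. If $k\in\{4n+2,4n+3\}$ with $n>m$, then
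\[
 \rho_i/\rho_k\ge9/11,\qquad \theta_i-\theta_{k+1}\ge0.96\,t_n,\qquad 0<\theta_k-\theta_{k+1}\le t_n/2 ,
\]
and again $h_{i,k}\ge1$. Hence every nonexceptional term of \eqref{eq:past} is at least $\delta_k/2$.

For $n>m$, we have $h_{i,4n}>0$ by \eqref{eq:h} and $h_{i,4n}+h_{i,4n+1}>0$ by \eqref{eq:drop}. The exceptional terms of block $n$ that occur in \eqref{eq:past} therefore sum to at least $-q^n\ge-\delta_{4n-1}/4$. Whenever they occur, so does the nonexceptional term $k=4n-1$, and we merge them into it. Every remaining term is then at least $\delta_k/4$. In particular, $D_{ij}\ge\delta_i/4\ge q^m/4$.

\emph{Part (i) for $i>j$.} Consider $k<i$. If $k\not\equiv1\pmod4$, then $h_{i,k}\le0$ unless $\theta_i>\theta_{k+1}$. By \eqref{eq:theta}, the latter happens only for $(i,k)=(4m+2,4m)$ and $(i,k)=(4m+6,4m+3)$ with $m\ge0$. From \eqref{eq:rhobounds} and \eqref{eq:h},
\[
 h_{4m+2,4m}\le2.2\varepsilon,\qquad h_{4m+6,4m+3}\le1.3\varepsilon,\qquad
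 h_{4m+2,4m+1}=0,\qquad h_{4m+3,4m+1}\le3.3\varepsilon .
\]
Consequently,
\begin{equation}\label{eq:future}
 g_i^\top s_k\ge-\delta_k/4\quad\text{for all $k<i$, except possibly when $k=4m+1$ and $i\ge4m+4$.}
\end{equation}
In the excepted case, the long step $s_{4m+2}$ compensates. Indeed, for $i\ge4m+4$ we have $0<\theta_i\le0.505\,t_m$. Also $\ell_{4m+2}\ge q^m/(3\rho_{4m+2}\varepsilon_mt_m)$ and $q^m/\rho_{4m+2}\ge90$. Therefore
\begin{align}
 g_i^\top(s_{4m+1}+s_{4m+2})
 &=\rho_i\left[\ell_{4m+2}(\theta_{4m+3}-\theta_i)-\frac{\theta_{4m+2}-\theta_i}{\varepsilon_mt_m}\right]\notag\\
 &\ge\frac{\rho_i}{\varepsilon_m}\left[\frac{0.475\,q^m}{3\rho_{4m+2}}-1.01\right]
 \ge\frac{\rho_i}{7\varepsilon\rho_{4m+2}}>0 .\label{eq:long}
\end{align}
If an excepted index $4m+1$ lies in $\{j,\dots,i-1\}$, then so does $4m+2$. Summing \eqref{eq:future} and \eqref{eq:long} gives $g_i^\top(x_i-x_j)\ge-\frac14\sum_{k=j}^{i-1}\delta_k$. Since $f_j-f_i=\frac12\sum_{k=j}^{i-1}\delta_k$, we get $D_{ij}\ge\delta_j/4\ge q^{m(j)}/4$.

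\emph{Part (iii).} For $q=1/2$ we have $\sum_k\delta_k=14$, so $-7<f_i\le0$. Note that $-g_i^\top z=\rho_i/\varepsilon^2>0$. If $i$ is in block $0$, then $\rho_i/\varepsilon^2\ge1/(35\varepsilon)$, and $g_i^\top x_i\ge-14/4$ by \eqref{eq:future}. If $i$ is in block $m+1$, then $\rho_i/\rho_{4m+2}\ge9/44>1/5$. Keeping the contribution \eqref{eq:long} of block $m$ in $g_i^\top x_i=\sum_{k<i}g_i^\top s_k$ gives $g_i^\top x_i\ge1/(35\varepsilon)-14/4$.

\emph{Part (ii).} Fix $i$, and let $m:=m(i)$. For $n>m$, the four vectors $s_{4n}$, $s_{4n}+s_{4n+1}$, $s_{4n+2}$, and $s_{4n+3}$ lie in the convex cone
\[
 \mathcal C:=\{v:\ -g_i^\top v\ge\tfrac14\rho_it_m\|v\|\}.
\]
For the second vector this follows from \eqref{eq:drop}. For the other three it follows from $\ell_k>0$, $\|s_k\|\le1.2\,\ell_k$, and $\theta_i-\theta_{k+1}\ge0.475\,t_m$. For $j>4m+4$, the vector $x_j-x_{4m+4}$ is a sum of such vectors, so it belongs to $\mathcal C$. As the $f_j$ are bounded, there is a constant $C_i$ with $D_{ij}\ge\frac14\rho_it_m\|x_j-x_i\|-C_i$ for all $j$. Combining this with $D_{ij}\ge q^m/4$ for $j\ne i$ proves (ii).
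\end{proof}

We interpolate by a variant of the standard device of smoothing the maximum of the tangent planes. Fix a radial $C^\infty$ probability density $\varphi$ on $\R^2$ supported in the ball of radius $\sigma:=1/100$, and put $\omega:=\|\cdot\|*\varphi$. The function $\omega$ is smooth and even, so $\nabla\omega(0)=0$, and $0<\omega(0)\le\sigma$. For $v\ne0$ we have $\omega(v)>\omega(0)$, because $\|w+v\|+\|w-v\|>2\|w\|$ for almost every $w$.

Let $J=\{0,\dots,K\}$; if $q=1/2$, we also allow $J=\{0,1,2,\dots\}$. By Lemma~\ref{lem:data}, we can choose numbers $\kappa_i$, $i\in J$, with
\begin{equation}\label{eq:kappa}
 0<\kappa_i\le\rho_i/2,\qquad \kappa_i(1+\|x_j-x_i\|)\le D_{ij}/2\quad\text{for all } j\in J\setminus\{i\}.
\end{equation}
Let $F_\star$ be a convex, $1$-Lipschitz function that is bounded below and satisfies $F_\star(x_j)\le f_j-1$ for all $j\in J$. Define
\begin{equation}\label{eq:F}
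 F_i(x):=f_i+g_i^\top(x-x_i)+\kappa_i\bigl(\|x-x_i\|-\omega(0)\bigr),\qquad
 F:=\max\Bigl\{F_\star,\ \sup_{i\in J}F_i\Bigr\},\qquad \bar f:=F*\varphi .
\end{equation}
Since $g_0^\top s_0<0$, there is a matrix $\bar B\succ0$, depending only on $\varepsilon$, with $\bar Bs_0=-g_0$.

\begin{lemma}[Realization]\label{lem:real}
The function $\bar f$ is convex, $C^\infty$, and $\bar L$-smooth for an absolute constant $\bar L$. It satisfies $\bar f(x_j)=f_j$ and $\nabla\bar f(x_j)=g_j$ for $j\in J$. Given $B_0\succ0$ and $a,b>0$, let
\begin{equation}\label{eq:scale}
 S:=\bar B^{-1/2}B_0^{1/2},\qquad f(x):=a\bar f(bSx).
\end{equation}
Then $f$ is $ab^2\|S\|^2\bar L$-smooth, and BFGS on $f$, started at $0$ with $B_0$, takes regular exact steps through the points $(bS)^{-1}x_j$, $j\in J$.
\end{lemma}

\begin{proof}
We have $\|g_i\|\le\frac32\rho_i$ and $\rho_i\le q^{m(i)}$, so each $F_i$ is convex and $2$-Lipschitz. Let $\|x-x_j\|\le2\sigma$, $i\ne j$, and $\mu:=q^{\min\{m(i),m(j)\}}$. By \eqref{eq:kappa} and Lemma~\ref{lem:data}(i),
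\[
 F_j(x)-F_i(x)\ge D_{ij}-2\sigma\|g_j-g_i\|-\sigma\kappa_j-\kappa_i(\|x_j-x_i\|+2\sigma)
 \ge\frac\mu8-7\sigma\mu>0 .
\]
Moreover, $F_j(x)\ge f_j-4\sigma>F_\star(x)$. Thus $F=F_j$ on this ball. In particular, $F$ is finite, convex, and $2$-Lipschitz. It follows that $\bar f$ is convex, $C^\infty$, and $\bar L$-smooth with $\bar L:=2\int\|\nabla\varphi\|$, and that
\begin{equation}\label{eq:local}
 \bar f(x)=f_j+g_j^\top(x-x_j)+\kappa_j\bigl(\omega(x-x_j)-\omega(0)\bigr)
 \qquad\text{for }\|x-x_j\|\le\sigma .
\end{equation}
This proves the interpolation conditions.

Consider first BFGS on $\bar f$ with initial matrix $\bar B$, so that $p_0=s_0$. Suppose that the method is at $x_k$, that $k+1\in J$, and that $p_k$ is a positive multiple of $s_k$. By \eqref{eq:conj} and \eqref{eq:local}, $x_{k+1}$ is a strict local minimizer of $\bar f$ on the search line. By convexity it is the unique minimizer on that line, and the decrease is $\delta_k/2$. The secant equation in \eqref{eq:std} now gives
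\[
 y_k^\top p_{k+1}=-s_k^\top g_{k+1}=0 .
\]
By \eqref{eq:conj}, $s_{k+1}$ is also orthogonal to $y_k\ne0$. Both $p_{k+1}$ and $s_{k+1}$ are descent directions in $\R^2$, so one is a positive multiple of the other. This completes the induction.

For $f$, the first direction is $-abB_0^{-1}S^\top g_0=abS^{-1}s_0$. The change of variables multiplies all function values and all products $g_i^\top s_k$ by $a$, so the same induction applies. The smoothness constant of $f$ follows from the chain rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=1$, $\varepsilon=1/100$, $J=\{0,\dots,K\}$, and $F_\star\equiv-3K$. This choice is allowed because $f_j\ge-2K$ on $J$. Clearly $\bar f\ge-3K$.

Every $F_i$ decreases in the direction $(0,-1)^\top$ at a rate of at least $\rho_i-\kappa_i\ge\rho_i/2\ge1/250$. If $\bar f(x)\le0$, then $F(x)\le0$ by Jensen's inequality, so all $F_i$ are at most $2\sigma$ on the $\sigma$-ball around $x$. After this ball is moved down by $1000K$, all $F_i$ are below $-3K$ on it, and $\bar f=-3K$ at its center. Hence, for $\bar f$,
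\[
 \min\bar f=-3K,\qquad \Delta_0=3K,\qquad \Delta_K\ge K,\qquad R_0\le1000K,\qquad G_K\ge0.009 .
\]
These relations give \eqref{eq:lower} for $\bar f$ and $\bar L$, with an absolute constant.

Now apply \eqref{eq:scale} with $B_0=\beta I$, $a=\Delta/(3K)$, and $b$ chosen so that $ab^2\|S\|^2\bar L=L$. The ratios $G_K^2/(L\Delta_0)$, $\Delta_K/(LR_0^2)$, and $G_K/(LR_0)$ decrease by at most the factor $\|S\|^2\|S^{-1}\|^2$. This factor is the condition number of $\bar B$, an absolute constant.
\end{proof}

\section{Nonconvergence without the sublevel-set condition}\label{sec:fail}

For $q=1/2$, the total decrease along the trajectory is $7$. By Lemma~\ref{lem:data}(iii), however, all the tangent planes leave room for a much lower value at the fixed point $z$. This leads to the following result.

\begin{theorem}\label{thm:fail}
Let $L,\Delta>0$ and $0<\eta<1$, and let $B_0\in\R^{2\times2}$ be any symmetric positive definite matrix.
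\begin{enumerate}
\item[(i)] There is a convex, $L$-smooth $f\in C^\infty(\R^2)$, with a minimizer $x^\star$ and with $f(0)-f^\star=\Delta$, on which BFGS started with $x_0=0$ and $B_0$ takes infinitely many regular exact steps and satisfies
\begin{equation}\label{eq:fail}
 f(x_k)-f^\star\ge(1-\eta)\Delta\qquad\text{for all }k\ge0 .
\end{equation}
\item[(ii)] For every $K\ge1$, there is a coercive, convex, $L$-smooth function in $C^\infty(\R^2)$ whose unique minimizer is the same point $x^\star$, whose minimum is the same value $f^\star$, and on which the first $K$ steps, with their function values, are those of (i).
\end{enumerate}
Consequently, even over coercive functions, $\Delta_k$ has no upper bound that tends to zero and depends only on $k$, $L$, $d$, $B_0$, $c_1$, $c_2$, $\Delta_0$, and $\dist(x_0,X^\star)$.
\end{theorem}

\begin{proof}
Put $H:=9/\eta$, $q=1/2$, and $\varepsilon=1/(35(H+6))$. Let $z$ be as in Lemma~\ref{lem:data}(iii). Choose the $\kappa_i$ to satisfy \eqref{eq:kappa} for $J=\{0,1,2,\dots\}$, and decrease them if necessary so that $\kappa_i\|z-x_i\|\le1$. Then
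\begin{equation}\label{eq:low}
 F_i(z)\le f_i-g_i^\top(x_i-z)+1\le-H-1\qquad\text{for all }i .
\end{equation}
Fix $a:=\Delta/H$, and choose $b$ so that $ab^2\|S\|^2\bar L=L$.

For (i), take $J=\{0,1,2,\dots\}$ and $F_\star\equiv-H$. This is allowed because $f_j>-7$ and $H>9$. The $F_i$ are $2$-Lipschitz, so \eqref{eq:low} shows that $F=F_\star$ on the $2\sigma$-ball around $z$. Hence $\min\bar f=\bar f(z)=-H$. On the other hand, $\bar f(x_0)=0$, and
\[
 \bar f(x_k)-\min\bar f>H-7\ge(1-\eta)H\qquad\text{for all }k .
\]
By Lemma~\ref{lem:real}, the function $f$ in \eqref{eq:scale} has the required properties, with $x^\star=(bS)^{-1}z$.

For (ii), take $J=\{0,\dots,K\}$ and $F_\star(x):=-H+\kappa_\star(\|x-z\|-\omega(0))$. Here $\kappa_\star\in(0,1]$ is so small that $F_\star(x_j)\le-8$ for all $j\le K$. Again $F=F_\star$ on the $2\sigma$-ball around $z$, so $\bar f(x)=-H+\kappa_\star(\omega(x-z)-\omega(0))$ near $z$. Thus $z$ is the unique minimizer of $\bar f$, with value $-H$. Since $\bar f\ge F\ge F_\star$, the function is coercive. Lemma~\ref{lem:real}, with the same $a$, $b$, and $S$, proves (ii).

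The last assertion follows because $\Delta_K\ge(1-\eta)\Delta$ in (ii), while the listed parameters other than $k$ do not depend on $K$.
\end{proof}

Dimension two is minimal. On the real line, $|f'|$ is bounded away from zero on $\{f\ge f^\star+t\}$ for each $t>0$, so \eqref{eq:grad} forces $\Delta_k\to0$. Also, the proof of Lemma~\ref{lem:real} uses the update only to show that $p_{k+1}$ is a descent direction orthogonal to $y_k$. Theorems~\ref{thm:lower} and~\ref{thm:fail} therefore hold for every method that has this property after an exact step and starts along $-B_0^{-1}g_0$. This includes DFP, the convex Broyden class, and L-BFGS; see~\cite[Section~2]{diao}.

\begin{remark}
One extra line search per iteration prevents the failure. Compute $s_k$ and $B_{k+1}$ as before, with $y_k=\nabla f(x_k+s_k)-g_k$, but let $x_{k+1}$ minimize $f$ on the segment $[x_0,x_k+s_k]$. Searching toward $x_0$ is a device from Nemirovski's conjugate gradient schemes~\cite{ny}. It gives $g_i^\top(x_i-x_0)\le0$, and hence $f(x_i)-f(u)\le\|g_i\|\,\|x_0-u\|$ for every $u\in\R^d$. Lemmas~\ref{lem:step} and~\ref{lem:product} remain valid. If $f(u)<f(x_k)$, we may apply \eqref{eq:master} to the gaps $f(x_i)-f(u)$ with $\chi(t)=t/\|x_0-u\|$. This yields
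\[
 f(x_k)-f(u)\le\frac{L_k\|x_0-u\|^2}{\bg k}\qquad\text{for every }u\in\R^d ,
\]
with no assumption on the sublevel sets.
\end{remark}

\section{Conclusion}

For $B_0=LI$ and fixed line-search parameters, the worst-case orders of BFGS on smooth convex functions are $\sqrt{L\Delta_0/k}$ and $LR_0/k$ for the best gradient norm, and $LR_0^2/k$ for the function gap. They are attained in the plane, and other initial matrices cost at most a dimension-free factor. The radius $R_0$ cannot be replaced by the initial distance, and without a condition on the sublevel set the method can fail to minimize. We do not know whether the dependence on $B_0$ in \eqref{eq:Lk} and Proposition~\ref{prop:strong} is optimal. Our examples use exact steps, and we leave open whether nonconvergence also occurs with unit steps.

\end{document}
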